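# Polynomial-Time Learning of DNF with Queries under Generative Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson proved in 1997 that DNF formulas can be learned in polynomial time with membership queries under product distributions. Extending this to dependent inputs is a long-standing problem, and recent progress reaches tree-shaped Bayesian networks with weak interactions. We give a polynomial-time algorithm for a much larger class of given generative models. The model may have arbitrary hidden variables and dependencies. We require only that it produce a layer of bits whose conditional probabilities are bounded away from zero and one. That layer may itself be hidden behind a deterministic map of bounded fan-in and fan-out, so the inputs may satisfy hard constraints or be outputs of a one-way function. Neither the learner nor its hypothesis infers the hidden variables. We also show that access to the model matters: if one-way functions exist, learning from examples and queries alone is at least as hard as learning DNF under the uniform distribution without queries.

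## 1 Introduction

Learning formulas in disjunctive normal form (DNF) has been a central problem since Valiant (1984). With membership queries, two extremes are understood. Under bounded product distributions the problem can be solved in polynomial time (Jackson, 1997; Kalai et al., 2009; Feldman, 2012). Under arbitrary distributions, queries do not help if one-way functions exist (Angluin and Kharitonov, 1995).

Most models of data lie between these extremes. Heidari and Khardon (2025) describe the extension to non-product distributions as a long-standing open problem. They construct a Fourier basis from a Bayesian network and obtain polynomial time for trees in which a parent has a small effect on its child. They also show that, without either condition, a single literal can have exponential spectral norm in their basis. Chandrasekaran et al. (2026) learn constant-depth circuits under high-temperature Ising models, without queries, in quasi-polynomial time.

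Hidden variables add a second obstacle. One can try to learn the target as a function of the coins that generate the data, as in Furst et al. (1991) and the first version of Chandrasekaran et al. (2026). The resulting hypothesis must then recover suitable coins from each test input. A Bayesian-network basis similarly needs the conditional probabilities of the visible bits. Both tasks can be cryptographically hard even when sampling is easy.

In this paper we avoid both tasks. We learn DNF in polynomial time under every given Bayesian network whose visible nodes have non-extreme conditional probabilities, whatever its graph and its hidden nodes. The result still holds when the learner observes only a local deterministic function of those nodes. To our knowledge, the best previous bound for this class is the quasi-polynomial one obtained by enumerating short terms (Verbeurgt, 1990).

The algorithm forces a random subset of the model's bits and lets the model supply the rest. If the forced bits satisfy a term, the probability of a negative label is exactly zero. We learn to recognize such zeros under a fixed product distribution on partial assignments. At a test input, we average this predictor over partial assignments that agree with the input on a random marked set. The averaging kernel is chosen so that its overall law is the same product distribution for every input. A reverse hypercontractive inequality then shows that the average is rarely small at a negative input.

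The first step follows the reliable learning of Kalai et al. (2012), implemented with the updates of Trevisan et al. (2009) and a calibration test as in Gopalan et al. (2023). Reverse hypercontractivity is due to Borell (1982), and to Mossel et al. (2013) on general product spaces. Lovett et al. (2020) previously used random restrictions and hypercontractivity to control unions of short terms. Our negative result is the signature reduction of Angluin and Kharitonov, combined with a repetition code.

## 2 Preliminaries

Consider an unknown function $f:\{\pm1\}^n\to\{0,1\}$ and a distribution $D$ on $\{\pm1\}^n$. A membership query at $x$ returns $f(x)$. The learner must output a circuit $H$ for which $\Pr_{x\sim D}[H(x)\ne f(x)]$ is small. The circuit makes no queries.

A *restriction* is a string $\omega$ over $\{-1,+1,*\}$, and $\operatorname{supp}\omega$ is its set of non-star coordinates. We write $\omega\subseteq x$ if $x$ agrees with $\omega$ on that set. We identify a term $T$ with the restriction that makes its literals true, and its *width* is $|\operatorname{supp}T|$. An $s$-term DNF is a disjunction of at most $s$ terms. We recall the classical result before stating ours.

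**Theorem 1.** *Learning under the Uniform Distribution (Jackson, 1997).* With membership queries, $s$-term DNF can be learned under the uniform distribution to error $\varepsilon$, with probability at least $1-\delta$, in time $\operatorname{poly}(n,s,1/\varepsilon,\log(1/\delta))$.

Throughout, $q=2^{-k}$ for an integer $k\ge2$. Under the law $R_q$, the coordinates of a restriction are independent and take the values $+1,-1,*$ with probabilities $q,q,1-2q$. A *$p$-random set* contains each index independently with probability $p$.

## 3 Main Result

We present two learning guarantees and one limitation. The first guarantee applies to arbitrary target functions, and the second specializes it to DNF.

The input is $x=\varphi(z)$, where $z\in\{\pm1\}^m$ has a law $P$ and need not be observed. We write $D$ for the law of $x$.

**Definition 1.** *Local map.* A map $\varphi:\{\pm1\}^m\to\{\pm1\}^n$ is $d$-local if each output reads at most $d$ inputs and each input is read by at most $d$ outputs.

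**Definition 2.** *Sequential model.* A sequential model with parameter $q$ is a randomized procedure that sets the bits of $z$ one at a time. At each step it chooses an unset coordinate $i$ and a number $p\in[q,1-q]$, and sets $z_i=+1$ with probability $p$. Both choices may depend arbitrarily on hidden random variables and on the bits already set.

Our assumptions are the following.

- **A1.** The map $\varphi$ is $d$-local and is given to the learner.
- **A2.** The learner can call a randomized procedure $\Gamma$ that takes a restriction $\omega$ and returns a point $\Gamma(\omega)\in\{\pm1\}^m$ with $\omega\subseteq\Gamma(\omega)$.
- **A3.** For $\omega\sim R_q$, the pair $(\omega,\Gamma(\omega))$ can be coupled with a pair $(z,J)$, where $z\sim P$ and $J$ is a $q$-random subset of $[m]$ independent of $z$, so that
$$\Pr[\,\Gamma(\omega)=z\ \text{ and }\ J\subseteq\operatorname{supp}\omega\,]\ge1-\zeta .$$

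The coupling is used only in the analysis. Every given sequential model satisfies A2 and A3 with $\zeta=0$, and a call to $\Gamma$ is one forward run of the model (Proposition 1). We count such a call as one step.

Call a term $T$ an *implicant* if $f(x)=1$ for every $x$ in the image of $\varphi$ with $T\subseteq x$.

**Theorem 2.** *Covering All Short Implicants.* Let $f$ be arbitrary, let $w\ge1$ be an integer, and let $\varepsilon,\delta\in(0,1/2)$. Put
$$L=\big\lceil 2^{d^2w}\big(n+\ln(2/\delta)\big)\big\rceil,\qquad \kappa=\Big(\frac{q^{2d}}4\Big)^{w},\qquad \gamma=\frac{\varepsilon\kappa}{32L}.$$
Assume A1–A3 with $\zeta\le\gamma$. There is a membership-query algorithm, running in time $\operatorname{poly}(m,1/\gamma)$, that with probability at least $1-\delta$ outputs a circuit $H$ such that:

1. $H(x)=1$ for every $x$ in the image of $\varphi$ that satisfies an implicant of width at most $w$;
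2. $\Pr_{x\sim D}[H(x)=1,\ f(x)=0]\le\varepsilon$.

All queries lie in the image of $\varphi$, and $H$ does not call $\Gamma$.

**Theorem 3.** *Learning DNF in Polynomial Time.* Let $f$ be an $s$-term DNF, and assume the conditions of Theorem 2 with $w=\lceil d^2q^{-d}\ln(s/\varepsilon)\rceil$. With probability at least $1-\delta$, the hypothesis satisfies
$$\Pr_{x\sim D}[H(x)\ne f(x)]\le3\varepsilon .$$
For fixed $q$ and $d$, the running time is $\operatorname{poly}(n,m,s,1/\varepsilon,\log(1/\delta))$.

Labelled examples cannot replace $\Gamma$ unless a well-known open problem has a positive answer.

**Theorem 4.** *Learning without the Model.* Assume that one-way functions secure against polynomial-size circuits exist. Suppose that one algorithm, using only labelled examples and membership queries, learns polynomial-size DNF in polynomial time under every sequential model with $q=1/4$ computed by polynomial-size circuits. Then polynomial-size DNF can be learned in polynomial time under the uniform distribution from labelled examples alone.

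The proofs are in the Appendix.

## 4 Examples

Table 1 lists sources that satisfy A2 and A3. Each may be observed directly, with $d=1$, or through any local map.

| Source of $z$ | What the learner needs | Condition | $\zeta$ |
|---|---|---|---|
| Bayesian network with any graph and any hidden nodes | The network | Nodes of $z$ have conditional probabilities in $[q,1-q]$ | $0$ |
| Autoregressive generator with latent state, in any adaptive order | The generator | Output probabilities lie in $[q,1-q]$ | $0$ |
| Any distribution $\mu$ followed by independent flips at rate $\rho$ | $\rho$ and draws from $\mu$ | $q\le\rho\le1/2$ | $0$ |
| Mixture of uniform distributions on binary affine spaces | A sampler for the spaces | Any $4qm$ or fewer coordinates are uniform on each space | $e^{-2qm/3}$ |

*Table 1: Sources covered by Theorems 2 and 3.*

The first three rows are sequential models. For the last row, $\Gamma$ draws an affine space and then, by Gaussian elimination, a uniform point of it that extends $\omega$. If $|\operatorname{supp}\omega|\le4qm$, take $z=\Gamma(\omega)$. Otherwise let $\Gamma$ return any extension of $\omega$, and draw $z$ afresh from $P$. In both cases $z\sim P$ given $\operatorname{supp}\omega$, so $J$ can be a $\frac12$-random subset of $\operatorname{supp}\omega$. The Chernoff bound gives the stated $\zeta$.

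Taking $z$ uniform already covers Goldreich's (2000) candidate one-way function on any bounded-degree graph. Its outputs need not have full support, and recovering $z$ from them is conjectured to be hard.

Two questions remain open. Our running time needs bounded fan-out in $\varphi$. Also, the distributions in Theorem 4 are not log-Lipschitz in the sense of Awasthi et al. (2013), and we do not know whether examples and queries suffice under every unknown log-Lipschitz distribution.

## A Appendix

We first establish four propositions and then prove the theorems.

**Proposition 1.** *Steering a sequential model.* A given sequential model with parameter $q$ satisfies A2 and A3 with $\zeta=0$.

*Proof.* Run the model. When it chooses coordinate $i$, let $p(a)$ be the probability it assigns to the value $a$. If $\omega_i\ne*$, set $z_i=\omega_i$. Otherwise set $z_i=a$ with probability $(p(a)-q)/(1-2q)$. The model continues from $z_i$ without seeing $\omega_i$. This defines $\Gamma$, and A2 holds.

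For A3, put $i$ in $J$ with probability $p(z_i)$ if $\omega_i\ne*$, and never otherwise. Under $R_q$, the unread symbol $\omega_i$ is independent of the past. Given the past,
$$\Pr[z_i=a]=p(a),\qquad \Pr[z_i=a,\ i\in J]=q\,p(a).$$
Multiplying over the steps shows that the run has its original law and that $J$ is a $q$-random set independent of it. ∎

The next proof uses the algorithm of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Given query access to $g:\{\pm1\}^N\to[-1,1]$, it outputs with probability at least $1-\delta$ a list containing every parity $\chi$ with $|\mathbb E[g\chi]|\ge\theta$, in time $\operatorname{poly}(N,1/\theta,\log(1/\delta))$. It uses $g$ only to estimate expectations of the form $\mathbb E[g(u)g(u')\chi(u)\chi(u')]$. Hence an oracle with independent unbiased answers in $[-1,1]$ suffices.

**Proposition 2.** *A predictor that respects zeros.* Let $\Phi:\{\pm1\}^N\to[0,1]$, and suppose that a query at $u$ returns a fresh bit with mean $\Phi(u)$. Let $\tau\in(0,1)$. In time $\operatorname{poly}(N,2^t,1/\tau,\log(1/\delta))$ one can find a circuit $b:\{\pm1\}^N\to\{0,1\}$ such that, with probability at least $1-\delta$,
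$$\mathbb E[\Phi(1-b)]\le\tau,\qquad \mathbb E[b\,\mathbf 1_Q]\le\tau .$$
Expectations are uniform, and the second bound holds for every event $Q$ that depends on at most $t$ coordinates and on which $\Phi$ vanishes.

*Proof.* Put $\theta=\tau^22^{-t}/2$ and start with $h=0$. The *tests* are the signed parities and the function $\mathbf 1\{h\le\tau/2\}$. Run the above algorithm on $\Phi-h$. Then estimate, within $\theta/4$, the correlation of $\Phi-h$ with each listed parity and with the last test. This either finds a test $g$ with $\mathbb E[(\Phi-h)g]\ge\theta/2$, or certifies that every test has correlation at most $\theta$.

In the first case, replace $h$ by $h+\theta g/2$, clipped to $[0,1]$. This lowers $\mathbb E(\Phi-h)^2$ by at least $\theta^2/4$. There are therefore at most $4/\theta^2$ updates, and each adds polynomially many gates to the circuit for $h$. We divide the failure probability among all the steps.

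In the second case, output $b=\mathbf 1\{h>\tau/2\}$. The last test gives $\mathbb E[\Phi(1-b)]\le\tau/2+\theta\le\tau$. The Fourier coefficients of $\mathbf 1_Q$ have absolute sum at most $2^t$, so
$$\mathbb E[b\,\mathbf 1_Q]\le\frac2\tau\,\mathbb E[h\,\mathbf 1_Q]=\frac2\tau\,\mathbb E[(h-\Phi)\mathbf 1_Q]\le\frac{2^{t+1}\theta}{\tau}=\tau .\qquad∎$$

**Proposition 3.** *Reverse hypercontractivity.* Let $(X_j,Y_j)$, $j=1,\dots,M$, be independent pairs on finite sets. Suppose that each joint law is at least one half of the product of its marginals. Then for all nonnegative functions $g,h$,
$$\mathbb E[g(X)^2h(Y)^2]\ge(\mathbb E\,g(X))^2(\mathbb E\,h(Y))^2 .$$

*Proof.* Let $M=1$. The joint law is the average of the product law and another law with the same marginals. Write $\mathbb E'$ for expectation under the latter. By Jensen's inequality, used twice,
$$\mathbb E[g^2h^2]=\tfrac12\mathbb Eg^2\,\mathbb Eh^2+\tfrac12\mathbb E'[g^2h^2]\ge\Big(\tfrac12\sqrt{\mathbb Eg^2\,\mathbb Eh^2}+\tfrac12\mathbb E'[gh]\Big)^2 .$$
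Let $v=\sqrt{\operatorname{Var}g\,\operatorname{Var}h}$. The Cauchy–Schwarz inequality gives
$$\sqrt{\mathbb Eg^2\,\mathbb Eh^2}\ge\mathbb Eg\,\mathbb Eh+v,\qquad \mathbb E'[gh]\ge\mathbb Eg\,\mathbb Eh-v,$$
which proves the case $M=1$.

For larger $M$, condition on the last pair and apply induction. Then apply the case $M=1$ to $\mathbb E[g\mid X_M]$ and $\mathbb E[h\mid Y_M]$. ∎

**Proposition 4.** *Revealing some agreements.* Let $r$ be a product law on finite alphabets, each containing the symbol $*$. Draw $\sigma^0,\sigma\sim r$ and a $\frac14$-random set $I$, all independently, and put
$$S=\{j\in I:\ \sigma_j=\sigma^0_j\ne*\}.$$
For any set $\mathcal B$, let $G_0=\Pr[\sigma\in\mathcal B\mid\sigma^0,S]$. Then for every $\gamma>0$,
$$\Pr[\sigma^0\in\mathcal B,\ G_0\le\gamma^3]\le\gamma .$$

*Proof.* Condition on $S$ and on the common values $\sigma_S=\sigma^0_S$. The remaining pairs are independent, with laws
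$$P_j(a,a')=\frac{r_j(a)\,r_j(a')\big(1-\frac14\mathbf 1\{a=a'\ne*\}\big)}{Z_j},\qquad \tfrac34\le Z_j\le1 .$$
Each law is symmetric, and its marginal $\mu_j$ satisfies $\mu_j\le r_j/Z_j$. Hence
$$P_j\ge\tfrac34Z_j\,\mu_j\otimes\mu_j\ge\tfrac12\,\mu_j\otimes\mu_j .$$

Let $\beta$ be the conditional probability of the event $\mathcal C=\{\sigma^0\in\mathcal B,\ G_0\le\gamma^3\}$, which is now determined by $\sigma^0$. By symmetry, $\sigma\in\mathcal B$ has conditional probability at least $\beta$. The definition of $G_0$ and Proposition 3 give
$$\gamma^3\beta\ \ge\ \Pr[\mathcal C,\ \sigma\in\mathcal B\mid S,\sigma_S]\ \ge\ \beta^4 .$$
Thus $\beta\le\gamma$. Averaging over the conditioning finishes the proof. ∎

### Proof of Theorem 2

Put $\eta=\gamma^4$ and $\tau=\eta\kappa/4$.

**Blocks.** Call two outputs of $\varphi$ adjacent if they read a common input. Each closed neighborhood has at most $d^2$ elements. Draw a $\frac12$-random set of outputs, and let $C_1,\dots,C_M$ be those connected components of its induced subgraph that have size at most $w$. We call them *blocks*. Let $N_j$ be the set of inputs read by $C_j$. The sets $N_j$ are disjoint, and $|N_j|\le d|C_j|$.

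A fixed set of at most $w$ outputs is a union of blocks whenever all its elements are drawn and none of their other neighbors is. This has probability at least $2^{-d^2w}$. Draw $L$ independent block systems. With probability at least $1-\delta/2$, every set of at most $w$ outputs is a union of blocks in one of them.

For each system we construct, with failure probability at most $\delta/(2L)$, a circuit $H'$ with two properties:

- **(a)** It accepts every $x$ in the image of $\varphi$ that satisfies an implicant of width at most $w$ whose support is a union of blocks.
- **(b)** $\Pr_{x\sim D}[H'(x)=1,\ f(x)=0]\le\varepsilon/L$.

The disjunction of these $L$ circuits is the required $H$. From now on, fix one system.

**Training.** For a restriction $\omega$ on $[m]$, define a string $\pi(\omega)$ with one symbol per block. If $N_j\subseteq\operatorname{supp}\omega$, then $\pi_j(\omega)$ is the assignment to the outputs in $C_j$ that $\omega$ determines. Otherwise $\pi_j(\omega)=*$.

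Under $R_q$ these symbols are independent. Write $r=\bigotimes_j r_j$ for their law and put $q_j=q^{|N_j|}$. For $x$ in the image of $\varphi$,
$$r_j(x_{C_j})\ge q_j .\tag{1}$$
For $\omega\sim R_q$, define
$$\Phi(\sigma)=\Pr\big[f(\varphi(\Gamma(\omega)))=0\ \big|\ \pi(\omega)=\sigma\big].$$

Generate $\omega$ from a uniform string $u\in\{\pm1\}^{km}$, using $k$ bits per coordinate. We can sample $u$ given $\pi(\omega(u))=\sigma$ by enumerating at most $q^{-dw}$ patterns per block. One such sample, one call to $\Gamma$ and one membership query produce a bit with mean $\Phi(\sigma)$.

Let $T$ be an implicant as in (a), and let $Q_T$ be the event that $\sigma_j=T_{C_j}$ for every block $C_j\subseteq\operatorname{supp}T$. By A2, $\Phi$ vanishes on $Q_T$. As an event in $u$, it depends on at most $kdw$ bits.

Apply Proposition 2 to $u\mapsto\Phi(\pi(\omega(u)))$, with $t=kdw$ and failure probability $\delta/(4L)$. Put
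$$B(\sigma)=\Pr[b(u)=1\mid\pi(\omega(u))=\sigma].$$
Then, for all such $T$,
$$\mathbb E_r[\Phi(1-B)]\le\tau,\qquad \mathbb E_r[B\,\mathbf 1_{Q_T}]\le\tau .\tag{2}$$

**The test experiment.** Given $x$, draw $\sigma\sim r$. Mark each $j$ with $\sigma_j=x_{C_j}$ independently with probability $q_j/4$, and let $A$ be the set of marked indices. Define
$$G(x,A)=\mathbb E[B(\sigma)\mid x,A].$$
Given $(x,A)$, the law of $\sigma$ is an explicit product law. We can therefore generate bits with mean $G(x,A)$ by sampling $\sigma$, then $u$, and evaluating $b$. This uses neither $f$ nor $\Gamma$.

**Points that satisfy an implicant.** Let $x$ and $T$ be as in (a), and let $E_T$ be the event that every block of $T$ is marked. The term has at most $w$ blocks, and they read at most $dw$ inputs. By (1),
$$\Pr[E_T]\ge\prod_{C_j\subseteq\operatorname{supp}T}\frac{q_j^2}{4}\ge\kappa .$$
The event $E_T$ is determined by $A$ and implies $\sigma\in Q_T$. Since $\sigma\sim r$ for every $x$, (2) gives
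$$\mathbb E[G(x,A)\mathbf 1_{E_T}]=\mathbb E[B(\sigma)\mathbf 1_{E_T}]\le\tau .$$
By Markov's inequality,
$$\Pr_A[G(x,A)\le\eta]\ge\kappa-\frac\tau\eta=\frac{3\kappa}4 .\tag{3}$$

**Negative points.** We claim that
$$\Pr_{x\sim D,\,A}[f(x)=0,\ G(x,A)\le2\eta]\le8\gamma .\tag{4}$$

Take the coupling $W=(\omega,\Gamma(\omega),z,J)$ of A3. Let $\mathcal E$ be the event that $\Gamma(\omega)=z$ and $J\subseteq\operatorname{supp}\omega$. Put
$$x=\varphi(z),\qquad \sigma^0=\pi(\omega),\qquad J'=\{j:\ N_j\subseteq J\}.$$
Then $\sigma^0\sim r$. The set $J'$ is independent of $x$ and contains each $j$ independently with probability $q_j$.

Draw $\sigma\sim r$ and a $\frac14$-random set $I$, independently of each other and of $W$. Define
$$A=\{j\in I\cap J':\ \sigma_j=x_{C_j}\},\qquad S=\{j\in I:\ \sigma_j=\sigma^0_j\ne*\}.$$
Given $x$, the pair $(\sigma,A)$ has exactly the law of the test experiment. On $\mathcal E$ we have $\sigma^0_j=x_{C_j}$ for every $j\in J'$, and hence $A=S\cap J'$.

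Let $\mathcal B=\{\sigma:\ B(\sigma)\ge1/2\}$, and define $G_0$ as in Proposition 4. Because $(\sigma,I)$ is independent of $W$,
$$\Pr[\sigma\in\mathcal B\mid W,S]=G_0 .$$
The event $\mathcal F=\mathcal E\cap\{G(x,A)\le2\eta\}$ is determined by $(W,S)$. Therefore
$$\mathbb E[G_0\mathbf 1_{\mathcal F}]=\Pr[\mathcal F,\ \sigma\in\mathcal B]\le2\,\mathbb E\big[B(\sigma)\mathbf 1\{G(x,A)\le2\eta\}\big]\le4\eta .\tag{5}$$

The event in (4) is contained in the union of four events:

- The complement of $\mathcal E$, which has probability at most $\zeta\le\gamma$.
- $\mathcal E\cap\{f(x)=0,\ \sigma^0\notin\mathcal B\}$, which has probability at most $2\,\mathbb E_r[\Phi(1-B)]\le2\tau\le2\gamma$ by (2).
- $\{\sigma^0\in\mathcal B,\ G_0\le\gamma^3\}$, which has probability at most $\gamma$ by Proposition 4.
- $\mathcal F\cap\{G_0>\gamma^3\}$, which has probability at most $4\eta/\gamma^3=4\gamma$ by (5).

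This proves (4). By Markov's inequality,
$$\Pr_{x\sim D}\Big[f(x)=0,\ \Pr_A[G(x,A)\le2\eta]>\frac\kappa4\Big]\le\frac{32\gamma}{\kappa}=\frac\varepsilon L .\tag{6}$$

**The hypothesis.** On input $x$, draw independent sets $A$ from the test experiment and estimate each $G(x,A)$ within $\eta/2$. Accept if at least a $\kappa/2$ fraction of the estimates are at most $3\eta/2$.

By Hoeffding's inequality, $\operatorname{poly}(1/\gamma)$ samples ensure the following for each $x$, except with probability $2^{-n}\delta/(4L)$. The rule accepts if (3) holds, and it rejects if $\Pr_A[G(x,A)\le2\eta]\le\kappa/4$.

Draw the rule's coins once and fix them. By a union bound over $x$, the resulting circuit $H'$ behaves this way on every input, except with probability $\delta/(4L)$. Now (3) gives (a), and (6) gives (b).

Finally, $n$, $L$, $q^{-dw}$, $1/\tau$ and $\log(1/\delta)$ are all polynomial in $1/\gamma$. The total time is therefore $\operatorname{poly}(m,1/\gamma)$. ∎

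### Proof of Theorem 3

From each term of $f$, delete the literals that are true on the whole image of $\varphi$. This does not change $f$ on the image, and every resulting term is an implicant.

Consider a resulting term $T$ of width greater than $w$. A greedy choice finds at least $w/d^2$ of its literals that read pairwise disjoint sets of inputs. Each is falsified by some assignment to at most $d$ inputs. A restriction $\omega\sim R_q$ contains that assignment with probability at least $q^d$, independently for the chosen literals. By A2,
$$\Pr[T\subseteq\varphi(\Gamma(\omega))]\le\exp(-q^dw/d^2)\le\varepsilon/s .$$
By A3, the probability that $x\sim D$ satisfies some term of width greater than $w$ is at most $\varepsilon+\zeta\le2\varepsilon$.

The hypothesis of Theorem 2 accepts every other positive point in the image, and its false positives have probability at most $\varepsilon$. Its error is thus at most $3\varepsilon$. For fixed $q$ and $d$ we have $w=O(\log(s/\varepsilon))$, so $1/\gamma=\operatorname{poly}(n,s,1/\varepsilon,\log(1/\delta))$. ∎

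### Proof of Theorem 4

The assumed one-way functions give a signature scheme that is existentially unforgeable under chosen-message attack by polynomial-size circuits (Rompel, 1990). Let $g$ be an unknown $s$-term DNF on $n$ variables, with $s$ and $1/\varepsilon$ polynomial in $n$. We receive uniform examples $(v,g(v))$.

**The model.** Generate a key pair with security parameter $n$. Write verification under the public key as a circuit of fan-in two, and let $M$ be its number of signature bits and gates.

The model outputs a uniform message $v$, signs it, and computes the values of these $M$ wires. It then outputs $\ell$ copies of each value, flipping each copy independently with probability $1/4$. Call the copies $y$. This is a polynomial-size sequential model with $q=1/4$. For an odd $\ell=O(\log(M/\varepsilon))$, majority decoding recovers all $M$ values except with probability $\varepsilon/20$.

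**The target.** Define $F(v,y)=1$ if $g(v)=1$, or if the decoded values do not form an accepting verification on the message $v$. Each gate check, and the check on the output, reads at most $3\ell$ bits. Hence $F$ is a DNF with at most $s+(M+1)2^{3\ell}$ terms, which is polynomial in $n$.

**The simulation.** Run the assumed learner on $F$ with error $\varepsilon/20$ and failure probability $1/10$. Using the secret key, convert each example $(v,g(v))$ into a correctly distributed example for $F$. Answer a membership query $(v',y')$ as follows:

- If the decoded verification is not accepting, answer $1$.
- If it is accepting and $v'$ appeared in an earlier example, answer the stored value $g(v')$.
- Otherwise, abort.

All answers given are correct. An abort exhibits a valid signature on a new message. A polynomial-size forger with $g$ hard-wired can carry out the simulation using its signing oracle, so the probability of an abort is negligible.

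With probability at least $9/10-o(1)$, we obtain a hypothesis $H$ with error at most $\varepsilon/20$ on $F$. To predict $g(v)$, generate $y$ from $v$ and output $H(v,y)$. Since $F(v,y)=g(v)$ whenever decoding succeeds, this randomized predictor has error at most $\varepsilon/10$. Fixing its coins at random gives error at most $\varepsilon$ with probability at least $9/10$. We have therefore learned $g$ with probability at least $4/5-o(1)$, without querying it. ∎
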